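# An Elementary Consistency Proof for Blind Sampling at Random Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**—An observer that polls a remote source at random times can estimate the age distribution of its updates by comparing all pairs of downloaded copies. Li, Cline, and Loguinov showed that this estimator is consistent when updates and downloads are independent renewal processes with finite means and the (positive) download delays can be arbitrarily small. We give a self-contained proof that replaces renewal limit theory with a maximum argument and one variance bound. It yields convergence in probability when the window $T$ grows and the bin size $h$ then shrinks. It also covers the joint limit, provided the expected number of pairs in the bin grows faster than $\log^2 T$. An example shows that the joint limit needs some such restriction.

## I. INTRODUCTION

Crawlers, caches, and replicas often learn nothing about the history of a remote object except whether two of its copies differ. Li, Cline, and Loguinov [5] studied how to recover update statistics from such data. Their most general solution, method $M_6$, sorts all pairs of downloads by separation into bins of size $h$ and reports the fraction of each bin that saw a change. Their main result, Theorem 10 of [5], says that this fraction converges to the age distribution of the updates.

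One obstacle to proving this is dependence, since the pairs overlap and all of them probe the same realization of the source. Another is that updates may be periodic. The time to the next update then has no limiting distribution, and all mixing must come from the observer.

The proof in [5] passes both obstacles in a single step, equations (60)–(61) of that paper. This step is a law of large numbers for dependent pairs, which is attributed to renewal theory and not derived.

### A. Contributions

We prove the whole theorem, including that step, using only the strong law of large numbers, Markov's inequality, and dominated convergence. We need no equilibrium process, no key renewal or ergodic theorem, and no separate treatment of lattice updates. The idea is to freeze the update path and bracket each comparison between two Lipschitz functions of time. It then suffices to show that pairs of downloads see the time average of such a function.

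The same proof allows $h$ to shrink with $T$ when the bins stay sufficiently populated. We also show that the schedule $h=T^{-\delta}$, $0<\delta<1$, used in [5] is valid for exponential and uniform delays, but not for every delay distribution admitted by the theorem.

## II. RELATED WORK

The model and the estimator come from [5], and we know of no other proof of its consistency. Wang [7] estimates the same distribution from change indicators under periodic inspection.

Equality of sample and time averages is a classical subject [6]. The closest work is that of Glynn and Sigman [4], who treat independent sampling in two settings. One requires an asymptotically stationary ergodic process and a mixing sampler. The other requires, among further conditions, a renewal sampler with spread-out delays. Here the delays may be purely atomic, and the average runs over pairs in a shrinking bin.

Two of our techniques are borrowed. Propagating a near-maximum along the steps of a walk, and then integrating against the tail of the step distribution, comes from the proofs of the renewal theorem by Erdős, Feller, and Pollard [2] and Feller [3]. Bounding a second moment by first moments that are uniform in the starting point is also standard; Dolgopyat, Lenci, and Nándori [1] use it for averages along random walks on $\mathbb Z^d$. We invoke no result from these papers.

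## III. OVERVIEW

This section fixes the model, explains the two limits involved, and outlines the argument.

### A. Notation and Assumptions

Updates occur at times $0\le u_1\le u_2\le\dots$ and downloads at times $0\le s_1<s_2<\dots$. Write $U_k=u_{k+1}-u_k$ and $S_k=s_{k+1}-s_k$, and let $N_S(T)$ count the downloads in $[0,T]$. The hypotheses of [5, Theorem 10] remain in force throughout.

*Assumption 1:* The two processes are independent. The $U_k$ are i.i.d. with distribution $F_U$ and mean $1/\mu\in(0,\infty)$. The $S_k$ are positive, i.i.d., and independent of $s_1$, with distribution $F_S$ and mean $1/\lambda<\infty$. Finally, $F_S(x)>0$ for all $x>0$.

The target is the age distribution
$$G_U(x):=\mu\int_0^x P(U>r)\,dr, \tag{1}$$
which is $\mu$-Lipschitz. Let $Q_{ij}$ indicate an update in $(s_i,s_j]$. For an interval $I\subset(0,\infty)$, define
$$\mathcal P(I):=\{(i,j): i<j,\ s_j\le T,\ s_j-s_i\in I\},$$
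$$W(I):=|\mathcal P(I)|,\qquad Z(I):=\sum_{(i,j)\in\mathcal P(I)}Q_{ij}.$$
For $y>0$, let $I_h(y)$ be the bin $((n-1)h,nh]$ that contains $y$. Method $M_6$ outputs
$$G_6(y,T):=\frac{Z(I_h(y))}{W(I_h(y))}, \tag{2}$$
where $0/0:=0$. At $y=0$, there is nothing to estimate since $G_U(0)=0$.

Put $Y_0=0$ and $Y_k=S_1+\dots+S_k$. The expected number of downloads that follow a given one at a distance in $I$ is
$$m(I):=\sum_{k\ge1}P(Y_k\in I).$$

### B. Caveats

The statement in [5] asks only that $h\to0$. Its proof computes the limit in $T$ for fixed $h$ and then shrinks $h$. We establish this iterated limit under Assumption 1 alone.

That proof also sets $h=T^{-\delta}$, which ties the two limits together. Under Assumption 1 alone, this can leave the bin empty, as Section VI shows. We therefore use the following notion.

*Definition 1:* Intervals $I=I_T$, all contained in one bounded subset of $(0,\infty)$, are *well-populated* if $T\,m(I_T)/\log^2T\to\infty$.

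### C. Roadmap

Section IV concerns the observer alone and shows that its downloads see time averages. Section V brings in the updates and completes the proof. Section VI, on which the proof does not depend, examines the choice of $h$.

## IV. SAMPLING OF TIME AVERAGES

### A. Basics

We need three simple facts. First, let $\rho:=E[e^{-S}]<1$. Markov's inequality gives
$$P(Y_k\le x)\le e^x\rho^k. \tag{3}$$

Second, $C:=\sum_{k\ge0}P(Y_k\le1)$ is finite by (3). Restarting the walk $(Y_k)$ when it first enters a unit interval shows that it visits that interval at most $C$ times on average. Hence, for any interval $J$ of length $\ell$,
$$\sum_{k\ge0}P(Y_k\in J)\le C(\ell+1). \tag{4}$$
The expected number of downloads in $J$ obeys the same bound.

Third,
$$m((v,v+\epsilon])>0\qquad\text{for all } v\ge0,\ \epsilon>0. \tag{5}$$
Indeed, $P(\eta<S\le\epsilon)>0$ for some $\eta>0$, and a long enough run of such steps passes $v$ without jumping over $(v,v+\epsilon]$. In particular, every fixed bin is well-populated.

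### B. Single Downloads

We begin with a bound on expected sums that is uniform in the starting time.

*Theorem 1:* Let $f:[0,\infty)\to[-1,1]$ be Lipschitz with $\int_0^Tf=o(T)$. Set $f_T:=f\mathbf 1_{[0,T]}$ and
$$\Phi_T(t):=\sum_{k\ge0}E[f_T(t+Y_k)].$$
Then $\|\Phi_T\|:=\sup_{t\ge0}|\Phi_T(t)|=o(T)$.

*Proof:* Let $L$ be the Lipschitz constant. By (4), $\|\Phi_T\|\le C(T+1)$ and, for $|t-t'|\le\epsilon\le1$,
$$|\Phi_T(t)-\Phi_T(t')|\le L\epsilon C(T+1)+2C. \tag{6}$$
The term $2C$ covers those $k$ for which $T$ separates $t+Y_k$ from $t'+Y_k$.

Let $\Phi^*:=\sup_{t\ge0}\Phi_T(t)$, and pick $t^*$ with $\Phi_T(t^*)\ge\Phi^*-1$. Consider the deficit
$$D_T(v):=\Phi^*-\Phi_T(t^*+v)\ge0.$$
Removing the first $k$ terms of the series gives $\Phi_T(t^*)\le k+E[\Phi_T(t^*+Y_k)]$, so $E[D_T(Y_k)]\le k+1$.

Given $v\ge0$ and $\epsilon\in(0,1]$, use (5) to choose $k$ with $p:=P(v<Y_k\le v+\epsilon)>0$. Then $D_T\le(k+1)/p$ somewhere in $(v,v+\epsilon]$, and (6) yields
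$$D_T(v)\le (k+1)/p+L\epsilon C(T+1)+2C.$$
Since $k$ and $p$ do not depend on $T$ and $\epsilon$ is arbitrary, $D_T(v)/T\to0$ for each $v$.

Now cut $[t^*,\infty)$ at the points $t^*+Y_k$. Because $S_{k+1}$ is independent of $Y_k$,
$$\begin{aligned}
\int_{t^*}^\infty f_T&=\sum_{k\ge0}E\int_0^{S_{k+1}}f_T(t^*+Y_k+v)\,dv\\
&=\int_0^\infty P(S>v)\,\Phi_T(t^*+v)\,dv\\
&=\frac{\Phi^*}{\lambda}-\int_0^\infty P(S>v)\,D_T(v)\,dv.
\end{aligned} \tag{7}$$
The left side is at most $2\sup_{t\le T}|\int_0^tf|=o(T)$ in absolute value. The last integral is $o(T)$ by dominated convergence, since $D_T/T\le4C$ for $T\ge1$ and $E[S]<\infty$. Thus $\Phi^*=o(T)$. Applying this to $-f$ completes the proof. ■

### C. Pairs of Downloads

One variance bound turns Theorem 1 into a law of large numbers for pairs.

*Theorem 2:* Let $I=I_T$ be well-populated, and let $f:[0,\infty)\to[0,1]$ be Lipschitz with $T^{-1}\int_0^Tf\to c$. Then, in probability,
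$$\frac{1}{\lambda\,m(I)\,T}\sum_{(i,j)\in\mathcal P(I)}f(s_i)\to c. \tag{8}$$

*Proof:* Write $m=m(I)$, and fix $b$ with $I_T\subset(0,b]$. Put $K:=\lceil\log T/\log(1/\rho)\rceil$ and
$$w_i:=\sum_{k=1}^K\mathbf 1_{s_{i+k}-s_i\in I}.$$
This count is independent of $s_1,\dots,s_i$. By (3), its mean $m'$ satisfies $0\le m-m'=O(1/T)=o(m)$.

The sum in (8) differs from $\sum_{s_i\le T}w_if(s_i)$ only through pairs with $j-i>K$ and pairs with $T-b<s_i\le T<s_j$. By (4), their expected number is at most
$$C(T+1)(m-m')+C(b+1)m=o(mT).$$
Moreover, $N_S(T)/T\to\lambda$ by the strong law. It therefore suffices to prove $E[(\sum_i\xi_i)^2]=o(m^2T^2)$, where
$$\xi_i:=\big(w_if(s_i)-m'c\big)\mathbf 1_{s_i\le T}.$$

Each $\xi_i$ is determined by $s_1,\dots,s_{i+K}$. Also, $|\xi_i|\le K$ and $\sum_iE|\xi_i|\le2mC(T+1)$. Since $E[\xi_l\mid s_1,\dots,s_l]=m'(f(s_l)-c)\mathbf 1_{s_l\le T}$, we have
$$E\Big[\sum_{l\ge i+K}\xi_l\,\Big|\,s_1,\dots,s_{i+K}\Big]=m'\,\Phi_T(s_{i+K}),$$
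where $\Phi_T$ is built from $f-c$. Split the products $\xi_i\xi_l$ into those with $i\le l<i+K$ and those with $l\ge i+K$. Theorem 1 then gives
$$E\Big[\Big(\sum_i\xi_i\Big)^2\Big]\le2\big(K^2+m\|\Phi_T\|\big)\sum_iE|\xi_i|=O(mT\log^2T)+o(m^2T^2). \tag{9}$$
This is $o(m^2T^2)$ by Definition 1. ■

## V. COMPARISON SAMPLING

### A. Method $M_6$

We can now prove the main result.

*Theorem 3:* Suppose Assumption 1 holds and $y>0$. With limits in $T$ taken in probability:

(i) For each fixed $h>0$, with $I=I_h(y)$,
$$\lim_{T\to\infty}G_6(y,T)=\frac1{m(I)}\int_IG_U(x)\,m(dx). \tag{10}$$
This value is within $\mu h$ of $G_U(y)$, and hence
$$\lim_{h\to0}\lim_{T\to\infty}G_6(y,T)=G_U(y).$$

(ii) If $h=h(T)\to0$ and the bins $I_{h(T)}(y)$ are well-populated, then $G_6(y,T)\to G_U(y)$.

*Proof:* Let $d(t):=2\min_k|t-u_k|$ be twice the distance from $t$ to the nearest update. This function is Lipschitz. For any Lipschitz $\psi:[0,\infty)\to[0,1]$,
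$$\int_{u_k}^{u_{k+1}}\psi(d(t))\,dt=\int_0^{U_k}\psi(r)\,dr.$$
The strong law, applied to these integrals and to the $U_k$, shows that almost surely
$$\frac1T\int_0^T\psi(d(t))\,dt\to\mu\,E\int_0^U\psi(r)\,dr=\int\psi\,dG_U. \tag{11}$$

Fix $0\le a<b$, and let $I=I_T\subset(a,b]$ be well-populated. Condition on the updates, which leaves the law of the downloads unchanged. For a fixed $x\ge0$, apply Theorem 2 to $f(t)=\psi(d(t+x/2))$ and to $f=1$, and divide:
$$\frac1{W(I)}\sum_{(i,j)\in\mathcal P(I)}\psi(d(s_i+x/2))\to\int\psi\,dG_U. \tag{12}$$
This holds in probability for almost every update path, and hence unconditionally by dominated convergence.

For a pair in $\mathcal P(I)$, an update in $(s_i,s_i+a)$ forces $Q_{ij}=1$, which in turn forces an update in $[s_i,s_i+b]$. In other words,
$$\mathbf 1_{d(s_i+a/2)<a}\le Q_{ij}\le\mathbf 1_{d(s_i+b/2)\le b}. \tag{13}$$
Let $\eta>0$. Since $G_U$ is continuous, there are piecewise linear ramps $\psi_-\le\mathbf 1_{[0,a)}$ and $\psi_+\ge\mathbf 1_{[0,b]}$ whose $G_U$-integrals are within $\eta/2$ of $G_U(a)$ and $G_U(b)$, respectively. Using them in (12) and (13) gives
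$$P\Big(G_U(a)-\eta\le\frac{Z(I)}{W(I)}\le G_U(b)+\eta\Big)\to1. \tag{14}$$

Part (ii) follows by taking $a<y<b$ arbitrarily close to $y$.

For part (i), cut the fixed bin $I$ into $n$ equal half-open pieces $J$. Then $Z(I)/W(I)$ is the average of the ratios $Z(J)/W(J)$ with weights $W(J)/W(I)$. The weights tend to $m(J)/m(I)$ by (8) with $f=1$. By (14), with probability tending to one, each ratio is within $\mu h/n+\eta$ of every value of $G_U$ on $J$. Letting $n\to\infty$ and $\eta\to0$ proves (10). The bound $\mu h$ follows because $G_U$ is $\mu$-Lipschitz. ■

### B. Discussion

Two choices keep the proof elementary. The first is to measure the distance to the *nearest* update. The age and residual used in [5] jump at every update, whereas $d(t)$ is Lipschitz and has the same long-run distribution $G_U$. The law of the source then enters only through (11). Lattice updates need no special care, and the theorem extends to any source that is independent of the downloads and satisfies (11).

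The second choice is to ask for an error of only $o(T)$ in Theorem 1. At this scale, every loss that does not depend on $T$ is negligible. We can thus work at one near-maximum of $\Phi_T$. The proof of the renewal theorem in [3], by contrast, must extract limits by compactness and classify the bounded solutions of a convolution equation.

The printed argument in [5] occupies fewer lines because it takes the limit of the pair counts as given. Here that limit is a consequence of (8) and (10).

## VI. BIN SIZE

### A. Achieving Consistency

The condition in Theorem 3(ii) can always be met, without any knowledge of the source.

*Theorem 4:* There is a function $h_0(T)\to0$, depending only on $F_S$, such that every schedule $h(T)\to0$ with $h\ge h_0$ has well-populated bins at all $y>0$. If $S$ has a density bounded away from zero on some interval $(0,\eta)$, the bins are also well-populated for $h=T^{-\delta}$ with any $\delta\in(0,1)$.

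*Proof:* Let $m_n$ be the smallest value of $m$ on the cells $((l-1)/n,l/n]$, $1\le l\le n^2$. It is positive by (5). Let $n(T)$ be the largest $n\le T$ with $m_n\ge T^{-1/2}$, or $1$ if there is none. Then $n(T)\to\infty$, and we set $h_0:=2/n(T)$. For large $T$, the bin $I_{h(T)}(y)$ contains one of the cells for $n=n(T)$, so its $m$-value is at least $T^{-1/2}$.

For the second claim, fix $k>y/\eta$. The density of $Y_k$ is at least a constant times the $k$-fold convolution of $\mathbf 1_{(0,\eta)}$, which is positive and continuous on $(0,k\eta)$. Hence $m(I_h(y))\ge c'h$ for some $c'>0$ and all small $h$. Finally, $T^{1-\delta}/\log^2T\to\infty$. ■

The second case includes exponential delays and delays uniform on $[0,2/\lambda]$.

### B. Empty Bins

By (4), $E[W(I)]\le C(T+1)m(I)$. If $T\,m(I_T)\to0$, the bin is therefore empty with probability tending to one. Definition 1 is thus sharp up to its logarithmic factor. Empty bins can occur under every polynomial schedule.

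*Theorem 5:* Let $P(S=2^{-r})$ be proportional to $\exp(-2^r)$ for $r=0,1,\dots$. This distribution satisfies Assumption 1. However, for every $\delta>0$, the schedule $h=T^{-\delta}$ gives $P(W(I_h(1/3))=0)\to1$.

*Proof:* The delays are positive and bounded, with atoms arbitrarily close to zero, as Assumption 1 requires. Suppose every delay $S_j$ with $s_j\le T$ exceeds $3h$. Then all distances between downloads in $[0,T]$ are multiples of the smallest such delay, say $2^{-r}>3h$. Every multiple of $2^{-r}$ is at least $2^{-r}/3>h$ away from $1/3$, so the bin is empty. Since $F_S(x)=O(e^{-1/x})$, a union bound and (4) give
$$P\big(W(I_h(1/3))>0\big)\le C(T+1)F_S(3h)=O\big(Te^{-T^\delta/3}\big)\to0.\qquad ■$$

## VII. CONCLUSION

We derived the consistency of $M_6$ under its original hypotheses from a maximum argument, a variance bound, and a Lipschitz bracket on each comparison. The same proof lets the bins shrink with the window as long as they remain well-populated. It leaves open whether the factor $\log^2T$ can be removed and how fast the estimator converges.

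## REFERENCES

[1] D. Dolgopyat, M. Lenci, and P. Nándori, "Global Observables for Random Walks: Law of Large Numbers," arXiv:1902.11071, 2019.

[2] P. Erdős, W. Feller, and H. Pollard, "A Property of Power Series with Positive Coefficients," *Bull. Amer. Math. Soc.*, vol. 55, pp. 201–204, 1949.

[3] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971, ch. XI.

[4] P. W. Glynn and K. Sigman, "Independent Sampling of a Stochastic Process," *Stoch. Proc. Appl.*, vol. 74, pp. 151–164, 1998.

[5] X. Li, D. B. H. Cline, and D. Loguinov, "Temporal Update Dynamics under Blind Sampling," extended version of a paper in *Proc. IEEE INFOCOM*, 2015. Theorem and equation numbers refer to the extended version.

[6] B. Melamed and W. Whitt, "On Arrivals That See Time Averages," *Operations Research*, vol. 38, no. 1, pp. 156–172, 1990.

[7] Z. Wang, "An Estimation Method Using Periodic Inspection of Indicators," arXiv:1602.05656, 2016.
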